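\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\RR}{\mathbb{R}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{How Much Attention Does a Soft Prompt Need?\\ A Short Proof of the Capacity of One Virtual Token}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Petrov, Torr and Bibi showed that one soft prompt vector can make a fixed transformer produce any of the $V^N$ sequences of $N$ tokens from a vocabulary of size $V$, or realize any of the $V^V$ maps from tokens to tokens.
Their proof designs two attention heads, drives the softmax towards hard attention, and decodes with the tangents of a parabola.
We prove both theorems, with the same prompts and embedding sizes, without any of these steps.
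The attention layer simply averages its inputs, and a one-line formula turns the average into the one-hot vector of the correct token.
The computation is exact at every attention temperature, and checking it takes two cases.
\end{abstract}

\section{Introduction}

A frozen language model can be adapted to a task by optimizing a few real vectors placed before its input \citep{lester2021,li2021}.
Such \emph{virtual tokens} can carry a great deal: \citet{kuratov2025} recover texts of up to 1568 tokens from just one.
The capacity theorems of \citet[Theorems 1 and 2]{petrov2024a} give a clean theoretical instance of this phenomenon.
They show that, for suitable weights, a single virtual token offers exponentially more control than an ordinary token.

The original proof treats the virtual token as a table and uses sharply focused attention to fetch the table and an index into it.
We revisit this proof through two questions:

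\begin{enumerate}[leftmargin=*]
\item \textbf{Does the attention have to select anything?}
No. If all other tokens have embedding zero, averaging over $i$ positions returns the virtual token divided by $i$.
Nothing is lost, and the factor $1/i$ itself says which entry to read next.
This leads to a proof of a few lines, in which the query and key matrices are zero and the value matrix is the identity.

\item \textbf{Does averaging require a larger model?}
No. Our shortest proof uses a wider feed-forward network than the original.
A variant keeps the original width while using one head and one feed-forward layer fewer.
\end{enumerate}

\section{Background}

\subsection{The transformer model}

We work in the model of \citet{petrov2024a}, with a single attention layer.
Write $[n]=\{1,\ldots,n\}$, and let $\bm e_n(j)$ be the $j$-th standard basis vector of $\RR^n$.
The vocabulary is $[V]$, the context size is $N$, and the embedding matrix is $\bm E\in\RR^{d_e\times V}$.
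A token $u$ in position $j$ is represented by the concatenation $\bm x_j=(\bm E_{:,u},\bm e_N(j))\in\RR^{d_e+N}$.

On an input of length $i\le N$, a head with query and key dimension $k$ and inverse temperature $T>0$ returns, at the last position,
\begin{equation}
\sum_{j=1}^i \bm A_{ij}\bm W_V\bm x_j,
\qquad
\bm A_{ij}=\frac{\exp\big(\frac{T}{\sqrt k}(\bm W_Q\bm x_i)^\top\bm W_K\bm x_j\big)}
{\sum_{r=1}^i\exp\big(\frac{T}{\sqrt k}(\bm W_Q\bm x_i)^\top\bm W_K\bm x_r\big)}.
\label{eq:attention}
\end{equation}
The outputs of the heads are added and passed to a multi-layer perceptron (MLP), which returns logits $\bm z\in\RR^V$.
An $L$-layer MLP is a composition of $L$ affine maps, with $\ReLU(x)=\max(x,0)$ applied entrywise after all but the last.
The index of the largest logit is the next token, and it is appended to the input.
The model has no residual connections or normalization.
Only the last position is read, so causal masking makes no difference.

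\subsection{Conditioning on a virtual token}

To condition on a virtual token $\bm s\in\RR^{d_e}$ is to set $\bm x_1=(\bm s,\bm e_N(1))$.
Without user input, step $i$ of generation sees $\bm s$ and the $i-1$ tokens generated so far.
The $i$-th token is therefore read from position $i$, for each $i\in[N]$, as in the original construction.
With one user token $X$, that token occupies position 2, and the response is read from there.

\section{One virtual token controls the entire output}
\label{sec:theorems}

Start with generation that has no user input.
Decoding is deterministic, so the choice of one ordinary token leads to at most $V$ different completions.
A virtual token can lead to all $V^N$.

\begin{theorem}[Unconditional generation]
\label{thm:uncond}
Let $V,N$ be positive integers.
There is a transformer with vocabulary $[V]$, context size $N$ and $d_e=N$, consisting of one single-head attention layer and a three-layer MLP, with the following property.
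For every $T>0$ and every $(Y_1,\ldots,Y_N)\in[V]^N$, the virtual token
\[
\bm s=\Big(\frac{Y_1-1}{V},\ldots,\frac{Y_N-1}{V}\Big)
\]
makes it generate $Y_1,\ldots,Y_N$.
\end{theorem}

Now let the user supply a token.
A prompt then determines a map from user tokens to responses.
An ordinary token can choose among at most $V$ such maps, whereas a virtual token can choose any of the $V^V$.

\begin{theorem}[Conditional generation]
\label{thm:cond}
Let $V$ be a positive integer.
There is a transformer with vocabulary $[V]$, context size $2$ and $d_e=V$, consisting of one single-head attention layer and a three-layer MLP, with the following property.
For every $T>0$ and every map $m:[V]\to[V]$, the virtual token
\[
\bm s=\Big(\frac{m(1)}{V},\ldots,\frac{m(V)}{V}\Big)
\]
makes it answer each user token $X\in[V]$ with $m(X)$.
\end{theorem}

Theorems 1 and 2 of \citet{petrov2024a} are stated with two heads.
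They follow by adding a head whose value matrix is zero.
Appendix~\ref{app:proofs} contains the complete proofs, which rely on no outside result.

\section{Averaging can replace selective attention}
\label{sec:why}

\paragraph{The original proof retrieves, isolates and decodes.}
In \citet[Appendix A.1]{petrov2024a}, one head copies $\bm s$ from the first position and another copies the encoding of the current position $i$.
A ReLU layer isolates the entry $s_i$ from their sum, and a second layer turns it into a scalar.
A third layer converts this scalar into logits by evaluating $V$ tangents of a convex function.
Softmax weights are positive, so the copies are exact only in the limit $T\to\infty$.
Passing to a large finite $T$ takes a routine continuity argument, which is left implicit there.

\paragraph{The average already contains both the table and the index.}
Take $\bm E=\bm 0$.
At step $i$, the mean of the inputs has embedding part $\bm a=\bm s/i$, and its first positional coordinate is $b_1=1/i$.
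Token $u$ is thus the right output precisely when some $r\in[N]$ satisfies the two linear equations
\[
rb_1=1\quad\text{(this is step $r$)},
\qquad
Vra_r+1=u\quad\text{(entry $r$ encodes $u$)}.
\]
On our inputs, one ReLU applied to the absolute errors of these equations tests them exactly.
The logit of $u$ is the sum of these tests over $r$, which is Equation~\eqref{eq:uncond} below.
This is the whole construction: it has no attention pattern to design, no limit to take and no separate decoder.

\paragraph{The additional width is optional.}
Having one test for each pair $(r,u)$ gives an MLP of width $O(NV)$.
Appendix~\ref{app:narrow} reduces the width to $N$ by combining averaging with the original decoder.
Table~\ref{tab:compare} compares the three constructions.

\begin{table}[h]
\centering
\caption{Three constructions for unconditional generation. All use $d_e=N$ and the same virtual token.}
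\label{tab:compare}
\smallskip
\begin{tabular}{@{}lccc@{}}
\toprule
 & \citet{petrov2024a} & Appendix~\ref{app:uncond} & Appendix~\ref{app:narrow}\\
\midrule
Attention heads & 2 & 1 & 1\\
Query and key matrices & designed for each head & zero & zero\\
Inverse temperature & sufficiently large & any & any\\
MLP layers & 3 & 3 & 2\\
Widest hidden layer & $N$ & $2N(V+1)$ & $N$\\
Logits & tangents of a parabola & one-hot & tangents of a parabola\\
\bottomrule
\end{tabular}
\end{table}

\section{Discussion and related works}

\paragraph{Origins of the ingredients.}
The theorems and the encodings of the virtual token are due to \citet{petrov2024a}, whose proof is the closest earlier work and the only proof of these statements that we know.
In the conditional case we keep their device of marking a table entry by adding a one-hot vector to it.
It is well known that uniform attention over a marked first position computes $1/i$ \citep{kazemnejad2023,merrill2024}.
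Testing equality of separated values with ReLUs is also standard, and \citet{yang2025} collect both techniques.
Our contribution is the observation that this same average delivers the whole prompt, so that the capacity theorems reduce to equality tests.

\paragraph{Universality and memorization.}
\citet{wang2023}, \citet{petrov2024b}, \citet{hu2025} and \citet{hsu2026} show that prompted transformers approximate broad classes of functions.
Their prompts grow longer with the required accuracy, while the theorems here prescribe a single vector.
\citet{kajitsuka2024} show that one softmax head can separate contexts, after which an MLP can memorize their labels.
Memorizing every prompt individually in our setting would mean storing $NV^N$ cases, compared with our $NV$ tests.
\citet{hampe2026} perform dictionary lookup with one hard attention head when each dictionary entry has its own position.
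In the opposite direction, \citet{meyer2026} bound the number of sequences that prompts can reach at finite precision.

\paragraph{Relation to the limitations of prefix-tuning.}
\citet{petrov2024a} also observe that a prefix leaves a layer's relative attention over fixed content vectors unchanged; see also \citet{he2022}.
That calculation is already immediate, and we do not claim to shorten it.
If the exponentiated scores $w_j$ sum to $C$ over the content and to $P$ over the prefix, each content weight becomes $\frac{w_j}{C+P}=\frac{C}{C+P}\cdot\frac{w_j}{C}$.
The head's output is therefore its old output scaled by $\frac{C}{C+P}$, plus a combination of the prefix's value vectors.
Our construction shows directly why this is compatible with exponential capacity, as its attention weights do not depend on the prompt at all.

\paragraph{Limitations.}
Like the original theorems, ours concern hand-chosen weights in a simplified architecture and say nothing about what pretraining produces.
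We use the freedom, which the statements allow, to choose $\bm E$.
The original unconditional construction tolerates any $\bm E$ once $T$ is large, whereas ours takes $\bm E$ to be zero or small.
We do not treat the extensions to longer user inputs and responses in Appendices A.3 and A.4 of \citet{petrov2024a}, which lie outside their two theorems.

\section{Conclusion}

The exponential capacity of a virtual token does not depend on selective attention.
Averaging preserves the token and records the current step, and a sum of equality tests reads off the answer.
This proves both capacity theorems exactly, with one head and at every temperature.

\begin{thebibliography}{99}

\bibitem[Hampe et~al.(2026)]{hampe2026}
A.~Hampe, L.~Strobl, D.~Angluin and R.~Frank.
Concise one-layer transformers can perform dictionary lookup.
\emph{COLM}, 2026. arXiv:2503.22076.

\bibitem[He et~al.(2022)]{he2022}
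J.~He, C.~Zhou, X.~Ma, T.~Berg-Kirkpatrick and G.~Neubig.
Towards a unified view of parameter-efficient transfer learning.
\emph{ICLR}, 2022.

\bibitem[Hsu and Lai(2026)]{hsu2026}
A.~Hsu and R.~Lai.
Training-free universal approximation by prompting random transformers.
arXiv:2608.09558, 2026.

\bibitem[Hu et~al.(2025)]{hu2025}
J.~Y.-C. Hu, W.-P. Wang, A.~Gilani, C.~Li, Z.~Song and H.~Liu.
Fundamental limits of prompt tuning transformers: Universality, capacity and efficiency.
\emph{ICLR}, 2025.

\bibitem[Kajitsuka and Sato(2024)]{kajitsuka2024}
T.~Kajitsuka and I.~Sato.
Are transformers with one layer self-attention using low-rank weight matrices universal approximators?
\emph{ICLR}, 2024. arXiv:2307.14023.

\bibitem[Kazemnejad et~al.(2023)]{kazemnejad2023}
A.~Kazemnejad, I.~Padhi, K.~Natesan Ramamurthy, P.~Das and S.~Reddy.
The impact of positional encoding on length generalization in transformers.
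\emph{NeurIPS}, 2023. arXiv:2305.19466.

\bibitem[Kuratov et~al.(2025)]{kuratov2025}
Y.~Kuratov, M.~Arkhipov, A.~Bulatov and M.~Burtsev.
Cramming 1568 tokens into a single vector and back again: Exploring the limits of embedding space capacity.
\emph{ACL}, 2025. arXiv:2502.13063.

\bibitem[Lester et~al.(2021)]{lester2021}
B.~Lester, R.~Al-Rfou and N.~Constant.
The power of scale for parameter-efficient prompt tuning.
\emph{EMNLP}, 2021.

\bibitem[Li and Liang(2021)]{li2021}
X.~L. Li and P.~Liang.
Prefix-tuning: Optimizing continuous prompts for generation.
\emph{ACL}, 2021.

\bibitem[Merrill and Sabharwal(2024)]{merrill2024}
W.~Merrill and A.~Sabharwal.
The expressive power of transformers with chain of thought.
\emph{ICLR}, 2024.

\bibitem[Meyer et~al.(2026)]{meyer2026}
M.~Meyer, M.~Michelessa, C.~Chaux and V.~Y.~F. Tan.
How many different outputs can a transformer generate?
\emph{ICML}, 2026. arXiv:2605.22223.

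\bibitem[Petrov et~al.(2024a)]{petrov2024a}
A.~Petrov, P.~H.~S. Torr and A.~Bibi.
When do prompting and prefix-tuning work? A theory of capabilities and limitations.
\emph{ICLR}, 2024. arXiv:2310.19698.

\bibitem[Petrov et~al.(2024b)]{petrov2024b}
A.~Petrov, P.~H.~S. Torr and A.~Bibi.
Prompting a pretrained transformer can be a universal approximator.
\emph{ICML}, 2024.

\bibitem[Wang et~al.(2023)]{wang2023}
Y.~Wang, J.~Chauhan, W.~Wang and C.-J. Hsieh.
Universality and limitations of prompt tuning.
\emph{NeurIPS}, 2023.

\bibitem[Yang et~al.(2025)]{yang2025}
A.~Yang, C.~Watson, A.~Xue, S.~Bhattamishra, J.~Llarena, W.~Merrill, E.~Dos Santos Ferreira, A.~Svete and D.~Chiang.
The transformer cookbook.
arXiv:2510.00368, 2025.

\end{thebibliography}

\appendix

\section{Constructing transformers that only average}
\label{app:proofs}

Every construction uses one head, with $\bm W_Q=\bm W_K=\bm 0$ and $\bm W_V=\bm I$.
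By Equation~\eqref{eq:attention}, its output is the mean of the inputs, for every $T$.
We write this mean as $(\bm a,\bm b)$, with embedding part $\bm a\in\RR^{d_e}$ and positional part $\bm b\in\RR^N$.

\subsection{Unconditional generation}
\label{app:uncond}

\begin{proof}[Proof of Theorem~\ref{thm:uncond}]
Take $\bm E=\bm 0$ and, for $u\in[V]$, the logits
\begin{equation}
z_u=\sum_{r=1}^N\ReLU\big(1-N\,|rb_1-1|-|Vra_r+1-u|\big).
\label{eq:uncond}
\end{equation}
This is a three-layer MLP: the first layer provides the absolute values through $|x|=\ReLU(x)+\ReLU(-x)$, the second computes the summands, and the third adds them.

At step $i\in[N]$ we have $\bm a=\bm s/i$ and $b_1=1/i$, whichever tokens were generated before.
If $r\ne i$, then $N|rb_1-1|=N|r-i|/i\ge1$, so the $r$-th summand vanishes.
If $r=i$, then $rb_1=1$ and $Vra_r+1=Y_i$.
Hence $z_u=\ReLU(1-|Y_i-u|)$, which is $1$ for $u=Y_i$ and $0$ for every other token.
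\end{proof}

The embeddings need not all coincide.
If the entries of $\bm E$ are at most $1/(2VN)$ in absolute value, then $b_1$ is unchanged and $Via_i$ moves by at most $(i-1)/(2N)<1/2$.
The correct logit stays above $1/2$, and all others stay below it.

\subsection{Conditional generation}
\label{app:cond}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Take $\bm E=\bm I_V$ and, for $u\in[V]$, the logits
\begin{equation}
z_u=\sum_{r=1}^V\ReLU\big(1-|2Va_r-V-u|\big),
\label{eq:cond}
\end{equation}
which form a three-layer MLP for the same reason as before.
For the user token $X$ we have $2\bm a=\bm s+\bm e_V(X)$.
If $r\ne X$, then $2Va_r-V=m(r)-V\le0$, and the $r$-th summand vanishes because $u\ge1$.
If $r=X$, then $2Va_r-V=m(X)$.
Hence $z_u=\ReLU(1-|m(X)-u|)$, which is $1$ for $u=m(X)$ and $0$ for every other token.
\end{proof}

\subsection{A narrower MLP for both theorems}
\label{app:narrow}

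The proofs are complete at this point.
We add that both theorems also hold with a two-layer MLP of hidden width $d_e$, keeping the same attention layer and embeddings.

For Theorem~\ref{thm:uncond}, put $b_{N+1}=0$.
At step $i$, the coordinate $b_r$ is $1/i$ for $r\le i$ and $0$ for $r>i$.
So $r(b_r-b_{r+1})$ is $1$ for $r=i$ and $0$ otherwise.
Define
\[
h_r=\ReLU\big(ra_r+Nr(b_r-b_{r+1})-N\big)\quad(r\in[N]),
\qquad g=1+V\sum_{r=1}^N h_r.
\]
Since $0\le ra_r=rs_r/i<N$, we get $h_i=s_i$ and $h_r=0$ for $r\ne i$.
Thus $g=Y_i$.

For Theorem~\ref{thm:cond}, define $h_r=\ReLU(2a_r-1)$ for $r\in[V]$, and $g=V\sum_r h_r$.
Since $0<s_r\le1$, we get $h_X=s_X$ and $h_r=0$ for $r\ne X$.
Thus $g=m(X)$.

In both cases we finish with the decoder of \citet{petrov2024a}, written in integer coordinates:
\[
z_u=2ug-u^2=g^2-(g-u)^2.
\]
The middle expression is affine in the hidden units $h_r$, and the last shows that $u=g$ is the unique maximizer.

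\end{document}
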